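# Tight Entry-Query Bounds for Relative-Error CUR Decomposition of Low-Coherence Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix with low rank-$k$ coherence has a relative-error CUR decomposition that can be computed from a small part of its entries. We determine how small this part can be. For $n\times n$ matrices with a known coherence bound $2\le\mu\le n/k$, accuracy $\epsilon\le1/80$, and output rank $k\cdot\mathrm{polylog}(n/\epsilon)$, the number of adaptive entry queries needed to come within a factor $1+\epsilon$ of the best rank-$k$ Frobenius error is, up to logarithmic factors,**

$$\min\Big\{n^2,\ \frac{nk}{\epsilon}+\mu k\min\Big(n,\frac{\mu k}{\epsilon}\Big)+\frac{\mu k^2}{\epsilon^2}\Big\}.$$

**For large $n$, coherence therefore disappears from the leading term. The last term comes from a hidden block whose singular value nearly ties with the $k$-th one. The upper bound needs no spectral gap and no assumption on the trailing singular vectors.**

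***Index Terms*—CUR Decomposition, Sublinear Algorithm, Coherence, Query Lower Bound.**

## I. Introduction

A CUR decomposition approximates a matrix $A$ by $CZR$, where $C$ and $R$ are formed from columns and rows of $A$. The usual goal for an approximation $B$ is

$$\|A-B\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2, \tag{1}$$

where $A_k$ is the best rank-$k$ approximation. In general this requires reading most of $A$, because one unseen entry can dominate the error.

Luan and Zhao [1, Cor. 3.1] reach (1) at sublinear cost when the top $k$ singular vectors have coherence $\mu$. They read $d_1=O(\mu k^2/\epsilon^2)$ columns and $d_2=O(d_1^2/\epsilon^2)$ rows, and fit $Z$, whose rank is not restricted, from $O(d_1^2d_2^2/\epsilon^2)$ further entries. Sharper sampling bounds lower these exponents. However, uniform sampling still uses on the order of $\mu k/\epsilon$ full columns, or $n\mu k/\epsilon$ entries.

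This paper finds the limit of such improvements. Define

$$Q(n)=\frac{nk}{\epsilon}+\mu k\min\Big(n,\frac{\mu k}{\epsilon}\Big)+\frac{\mu k^2}{\epsilon^2}. \tag{2}$$

Given $\mu$, we compute a CUR decomposition of an $m\times n$ matrix satisfying (1) from $\tilde O(Q(m+n))$ entries. It has $\tilde O(k/\epsilon)$ columns and rows and rank $\tilde O(k)$ (Theorem 2). For square matrices, $2\le\mu\le n/k$ and $\epsilon\le 1/80$, every algorithm with output rank $\tilde O(k)$ needs $\tilde\Omega(\min\{n^2,Q(n)\})$ entries (Corollary 3.1). When $\mu\ge256$, the last two terms are necessary for outputs of any rank.

Two consequences stand out.

- If $\mu\le\min\{\sqrt{n/k},\ \epsilon n/k\}$, the cost is $\tilde\Theta(nk/\epsilon)$, the same as for constant coherence.
- The third term can dominate. For $k=1$, $\mu=\sqrt n$ and $\epsilon=n^{-3/4}$, the first two terms are $O(n^{7/4})$, yet a constant fraction of the matrix must be read.

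We count only queries. The hidden powers of the logarithm are large and have not been optimized.

## II. Related Work

Drineas, Mahoney, and Muthukrishnan [2] obtain relative-error CUR decompositions by leverage score sampling. Boutsidis and Woodruff [3] reduce the size to $O(k/\epsilon)$ columns and rows. Both read the whole input. Under coherence assumptions, Xu, Jin, and Zhou [4] work from partial observations with additive error. Chiu and Demanet [5] and Cortinovis and Ying [6] prove spectral bounds with factors that grow with the dimension.

For matrices of rank exactly $k$, Krishnamurthy and Singh [7] use $O(n\mu k\log^2k)$ adaptive queries and need incoherence on one side only. Hariri [8, Cor. 3] shows that non-adaptive exact recovery takes $\Theta(\min\{n^2,n\mu k\log k\})$ entries for $k\ge2$. Exact recovery is a special case of (1), so our bound requires adaptivity. For positive semidefinite inputs, $\tilde\Theta(nk/\epsilon)$ queries are necessary and sufficient [9], [10]. We know of no earlier tight bound for (1) under rank-$k$ coherence alone.

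Our algorithm borrows length-squared sampling [11], repeated sampling of a residual [12], noisy subspace iteration [13], and refinement by the leverage scores of the current iterate [14]. Its initialization is in the spirit of [5], [9]. Lemma 3 is a relative of the mixed Rayleigh–Ritz bounds in [15]. Hiding blocks is a standard route to query lower bounds [9]. The new feature of our instance is that the block is *weaker* than the top $k$ directions and still changes the optimum.

## III. Notations

We write $M_i$ for a row of $M$, $\sigma_p(M)$ for its $p$-th singular value, and $M^+$ for its pseudo-inverse. Also, $\mathrm{orth}(M)$ is an orthonormal basis of its range, $\mathrm{sym}(M)=(M+M^T)/2$, and $\langle M,M'\rangle=\mathrm{tr}(M^TM')$. The letter $c$ denotes positive absolute constants, and tildes hide powers of $\log((m+n)/\epsilon)$.

As in [1], $A\in\mathbb R^{m\times n}$ has $\mu(A)\le\mu$ if, for some SVD, its top $k$ singular vectors satisfy $\|(U_k)_i\|^2\le\mu k/m$ and $\|(V_k)_j\|^2\le\mu k/n$. We may assume $\mu k\le\max(m,n)$.

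A *sampling matrix* with probabilities $p_i$ is a diagonal matrix $D$ with independent entries, where $D_{ii}=1/p_i$ with probability $p_i$ and $D_{ii}=0$ otherwise. We write $D\sim\mathrm{Samp}(Y,s)$ when $p_i=\min\{1,s\|Y_i\|^2\}$.

## IV. Theoretical Results

Subsections A and B treat a symmetric problem, to which Subsection C reduces the general one. Let $A\in\mathbb R^{N\times N}$ be symmetric with $AU=U\Lambda$, where $U$ has $k$ orthonormal columns and $\Lambda$ is diagonal. The algorithm knows only bounds $a_i\ge\|U_i\|^2$ with $\sum_i a_i=\mu k$. Put

$$L=U\Lambda U^T,\qquad \mathrm{OPT}=\|A-L\|_F^2,\qquad \ell=\lceil c_*\log(2N/\epsilon)\rceil,\qquad s=\ell^{10}/\epsilon .$$

The absolute constant $c_*$ is chosen last, so $\ell$ exceeds every other constant below.

### A. Randomized Algorithm

The algorithm grows an orthonormal basis $X$. In each round it fits a matrix $B$ within this basis and searches the residual $E=A-B$ for new directions. An entry of $E$ costs one query. The search uses two subroutines.

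**Iterate$(Y_0)$.** For $t=0,\dots,\ell-1$, draw $D_t\sim\mathrm{Samp}(Y_t,s)$ and set $K_t=ED_tY_t$ and $Y_{t+1}=\mathrm{orth}(K_t)$. Record the top $k$ left singular vectors of $K_t$, and $Y_t$ times its top $k$ right singular vectors.

**Seed.** Let $b_i=\|X_i\|^2$. Let $\chi=1$ if $N\ge\mu k/\epsilon$ and $\chi=0$ otherwise. Set

$$\omega_{ij}=\min\Big\{1,\ \ell^4\Big(\frac{b_i(a_j+b_j)}{\epsilon^2}+\chi\frac{a_ia_j}{\epsilon}\Big)\Big\},\qquad \pi_i=(1-\chi)\min\{1,\ell^2a_i\}.$$

Products of leverage scores are used in [1] to fit the middle factor. Here they serve to discover rows.

A *trial* gives each pair $(i,j)$ an independent uniform mark in $(0,1)$ and queries it if the mark is at most $\omega_{ij}$. The pair is *accepted at level* $\beta\in[0,\infty]$ if its mark is at most $w_{ij}=\min\{\omega_{ij},\beta E_{ij}^2\}$, where $\infty\cdot0=0$.

Run one trial, and let $\beta$ be the least level at which $q_0=\lceil k\ell^3/\epsilon\rceil$ pairs are accepted, or $\infty$ if there is none. Run a fresh trial and select every row with a pair accepted at level $\beta$. Also select each row $i$ independently with probability $\pi_i$. Read the selected rows and compute their selection probabilities

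$$\nu_i=1-(1-\pi_i)\prod_j(1-w_{ij}).$$

Return the resulting sampling matrix $W$, whose probabilities are the $\nu_i$.

**Algorithm 1: Adaptive basis construction**

```
Compute B_0 as in Lemma 2, and set X ← orth(B_0).
repeat ℓ^10 times
    P ← XX^T;  draw D ~ Samp(X, s)
    B ← B_0 + sym(P D (A − B_0) P);  E ← A − B (implicitly)
    W ← Seed;  draw an N × kℓ standard Gaussian matrix Γ
    run Iterate(X) and Iterate(orth(E W^{1/2} Γ))
    X ← orth([X, all recorded vectors])
return X
```

### B. Guarantee for Algorithm 1

We first collect standard facts.

**Lemma 1.** *Let $D$ be an $N\times N$ sampling matrix with probabilities $p_i$, and let $M,Y$ be fixed.*

*(a) $\mathbb E\|D^{1/2}M\|_F^2\le\|M\|_F^2$.*

*(b) If $p_i\ge\min\{1,s'\|Y_i\|^2\}$ for all $i$, then $\mathbb E\|M(D-I)Y\|_F^2\le\|M\|_F^2/s'$.*

*(c) If moreover $Y$ is orthonormal and $s'\ge\ell$, then $Y^TDY\succeq I/2$ with probability $0.999$. With probability $0.998$,*
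$$\|M-Y(D^{1/2}Y)^+D^{1/2}M\|_F^2\le(1+4000/s')\|M-YY^TM\|_F^2 .$$

*(d) If $\|Y\|_2\le1$ and $p_i\ge\|Y_i\|^2/8$ for all $i$, then $\|D^{1/2}Y\|_2^2\le\ell$ with probability $0.999$.*

Parts (a) and (b) are direct computations. The spectral statements are the matrix Chernoff bounds [16, Thm. 1.1]. The excess error in (c) equals $\|(Y^TDY)^{-1}Y^T(D-I)(M-YY^TM)\|_F^2$, so (b) and Markov's inequality bound it.

We also use the following fact [17]: the singular values of a $p\times p'$ standard Gaussian matrix, $p\le p'$, all lie within $\sqrt p+x$ of $\sqrt{p'}$ with probability at least $1-2e^{-x^2/2}$.

**Lemma 2.** *With $\tilde O(\mu^2k^2+Nk)$ expected queries one can compute a symmetric $B_0$ of rank at most $2k$ such that $\|A-B_0\|_F^2=O(\mathrm{OPT})$ with probability $0.99$.*

*Proof.* Let $S_1,S_2$ be square roots of independent sampling matrices with probabilities $\min\{1,\ell a_i\}$. Read $S_1AS_2$, and let $\hat U$ be an orthonormal basis for the range of its best rank-$k$ approximation. Let $S_3^2\sim\mathrm{Samp}(\hat U,\ell)$ and $T=\hat U(S_3\hat U)^+S_3$. Computing $TS_1A$ takes $\tilde O(k)$ rows.

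By Lemma 1(c), we may assume that $S_1U$, $S_2U$ and $S_3\hat U$ have least singular value at least $1/\sqrt2$. Let $J=(I-\hat U\hat U^T)S_1L$. Since $J=JUU^T$ and $S_1LS_2$ has rank at most $k$,

$$\|J\|_F\le\sqrt2\,\|JS_2\|_F\le2\sqrt2\,\|S_1(A-L)S_2\|_F .$$

Since $T\hat U=\hat U$, we have $S_1L-TS_1A=(I-T)J-TS_1(A-L)$. Also $\|TM\|_F\le\sqrt2\|S_3M\|_F$ for every $M$. Lemma 1(a) and Markov's inequality therefore give $\|S_1L-TS_1A\|_F^2=O(\mathrm{OPT})$.

As $L=U(S_1U)^+S_1L$, the matrix $U(S_1U)^+TS_1A$ approximates $A$ with squared error $O(\mathrm{OPT})$. Apply Lemma 1(c) to $A^T$ and a basis of the row space of $TS_1A$, with $s'=\ell$. Take $B_0$ to be the symmetric part of the result. Fewer than ten events were used, and each can be given failure probability $0.001$. □

Now fix a round, and let $P_\perp=I-P$. Note that $B=PBP$. Define

$$\Delta=\|A-PAP\|_F^2-\mathrm{OPT},\qquad g(Y)=\sum_{p\le k}\sigma_p(EY)^2,\qquad g=g(X).$$

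For every $M$ with at most $k$ columns and $\|M\|_2\le1$,

$$\|EPM\|_F^2\le g,\qquad \|PEM\|_F^2\le g. \tag{3}$$

Let $H=U^TPU$. The relation $AU=U\Lambda$ gives

$$P_\perp EU=P_\perp U\Lambda,\qquad \|H\Lambda-\Lambda H\|_F=\|U^T(PE-EP)U\|_F\le2\sqrt g. \tag{4}$$

Let $\Psi$ be the function $x\mapsto1/\max(x,\frac12)$ applied to $H$, and let $\Phi=I-H\Psi$. Thus $\Phi$ is supported on the directions of $U$ that make an angle above $45^\circ$ with $X$. The next lemma splits the excess error into a part due to these missed directions and a coupling term.

**Lemma 3.** $\ \Delta\le\|\Lambda\Phi\|_F^2+2\langle EPU\Psi,\,P_\perp U\Lambda\rangle+16g.$

*Proof.* Let $\Theta=\mathrm{sym}(\Lambda\Psi)$. The matrix $PAP$ is at least as close to $A$ as $PU\Theta U^TP$ is, and $\|A\|_F^2=\mathrm{OPT}+\mathrm{tr}\,\Lambda^2$. Hence

$$\Delta\le\mathrm{tr}\,\Lambda^2+\mathrm{tr}(\Theta H\Theta H)-2\,\mathrm{tr}(\Lambda\Psi\,U^TPAPU).$$

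Substitute $U^TPAPU=H\Lambda-U^TPEP_\perp U$. The second summand yields the inner product in the statement.

Write the remaining terms in an eigenbasis of $H$, in which $H,\Psi,\Phi$ have eigenvalues $\eta_i,\psi_i,\phi_i$. They equal

$$\sum_{i,j}\Lambda_{ij}^2\Big(1-\eta_i\psi_i-\eta_j\psi_j+\tfrac14\eta_i\eta_j(\psi_i+\psi_j)^2\Big)=\sum_{i,j}\Lambda_{ij}^2\Big(\phi_i\phi_j+\tfrac14\eta_i\eta_j(\psi_i-\psi_j)^2\Big).$$

We have $\phi_i\phi_j\le(\phi_i^2+\phi_j^2)/2$ and $|\psi_i-\psi_j|\le4|\eta_i-\eta_j|$. So the sum is at most $\|\Lambda\Phi\|_F^2+4\|H\Lambda-\Lambda H\|_F^2$, and (4) finishes the proof. □

Call an orthonormal $Y$ *$\alpha$-warm* if there are a number $\sigma>0$, a spectral projector $\Pi$ of $E$ onto eigenvalues of modulus at least $\sigma$, and a subspace $\mathcal S\subseteq\mathrm{range}(Y)$ of dimension $1\le d\le k$, such that

$$d\sigma^2\ge\alpha\qquad\text{and}\qquad\|\Pi y\|^2\ge\alpha\|y\|^2\ \text{ for all }y\in\mathcal S.$$

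We show that Iterate amplifies a warm start, and then that Seed provides one.

**Lemma 4.** *Suppose $\|E\|_F\le1$ and $Y_0$ is $\alpha$-warm with $\alpha\ge\epsilon/\ell^6$. With probability $0.99$, Iterate$(Y_0)$ has $g(Y_t)\ge\alpha/\ell^2$ for some $t<\ell$.*

*Proof.* Until this happens, we maintain an orthonormal $S$ in the range of $Y_t$ such that $S$ has between $d(1-\frac{t}{2\ell})$ and $d$ columns, and $\sigma_{\min}(\Pi S)\ge\rho_t=2^t\sqrt\alpha$. This holds at $t=0$ and is impossible at $t=\ell$.

Suppose it holds at $t$ and $g(Y_t)<\alpha/\ell^2$. Let $V=\mathrm{orth}(\Pi S)$. The rows of $S$ are no longer than those of $Y_t$, and $1/s\le\alpha/\ell^4$. By Lemma 1(b), with probability $1-\frac1{100\ell}$,

$$\|V^T(D_t-I)S\|_F^2\le200d\alpha/\ell^3,\qquad\|E(D_t-I)S\|_F^2\le200\alpha/\ell^3 .$$

As $\|ES\|_F^2\le g(Y_t)$, it follows that $\|ED_tS\|_F^2\le3d\sigma^2/\ell^2$. So $V^T(D_t-I)S$ has at most $d/(4\ell)$ singular values above $\rho_t/2$, and $ED_tS$ has at most $d/(4\ell)$ above $\sigma/4$.

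Let $z$ be orthogonal to the corresponding right singular vectors. Then $y=ED_tSz$ lies in the range of $Y_{t+1}$, and

$$\|\Pi y\|\ge\sigma\|V^TD_tSz\|\ge\sigma\rho_t\|z\|/2,\qquad\|y\|\le\sigma\|z\|/4 .$$

These vectors $y$ form the subspace required at step $t+1$. □

**Lemma 5.** *Suppose $\|E\|_F\le1$, $1\le h\le k$ and $\gamma\ge\epsilon/\ell^2$. Let $F,G$ each have at most $k$ columns, spectral norm at most $1$, and squared Frobenius norm at most $h$. Suppose $\langle F,EG\rangle\ge\sqrt{h\gamma}$, and that one of the following holds:*

*(i) $\omega_{ij}\ge\min\{1,16\langle F_i,G_j\rangle^2/\gamma\}$ for all $i,j$;*

*(ii) $\|EG\|_F^2\le\ell^2\gamma/4$, and $\pi_i\ge\min\{1,\ell^2\|F_i\|^2\}$ for all $i$.*

*Then $\mathrm{orth}(EW^{1/2}\Gamma)$ is $(\gamma/\ell^4)$-warm with probability at least $1/50$.*

*Proof.* Put $\tau=\sqrt{\gamma/h}$. At a fixed level, the expected number of accepted pairs is at most that level. So with probability $0.999$ the first trial gives $\beta\ge q_0/1000\ge16/\tau^2$. Fix such a $\beta$.

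*Step 1: the important rows are likely to be selected.* Let

$$d_{ij}=\langle F_i,G_j\rangle,\qquad t_i=\langle F_i,(EG)_i\rangle=\sum_jE_{ij}d_{ij},\qquad v_i=h\|E_i\|^2+\|F_i\|^2 .$$

Then $\sum t_i\ge h\tau$ and $\sum v_i\le2h$. So $I_0=\{i:t_i>\tau v_i/4\}$ satisfies $\sum_{I_0}t_i\ge h\tau/2$. We claim that some $I_1\subseteq I_0$ has

$$t_*:=\sum_{i\in I_1}t_i\ge h\tau/4,\qquad \nu_i\ge\tfrac12\min\{1,t_i/\tau\}\ \text{ for }i\in I_1. \tag{5}$$

Under (i), take $I_1=I_0$ and let $w_i=\sum_jw_{ij}$. Since $\nu_i\ge\frac12\min\{1,w_i\}$, only rows with $w_i<1$ need an argument. In such a row, each $j$ has $w_{ij}\ge16d_{ij}^2/\gamma$ or $w_{ij}\ge16E_{ij}^2/\tau^2$. In either case the AM–GM inequality gives

$$|E_{ij}d_{ij}|\le\tau(w_{ij}+hE_{ij}^2+d_{ij}^2)/8 .$$

Since $\sum_jd_{ij}^2\le\|F_i\|^2$, summing gives $t_i\le\tau(w_i+v_i)/8\le\tau w_i/8+t_i/2$. Thus $w_i\ge t_i/\tau$.

Under (ii), remove from $I_0$ the rows with $t_i>\ell^2\tau\|F_i\|^2$. By Cauchy–Schwarz each has $t_i\le\|(EG)_i\|^2/(\ell^2\tau)$, so together they contribute at most $h\tau/4$. The remaining rows have $\nu_i\ge\pi_i\ge\min\{1,t_i/\tau\}$. This proves (5).

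*Step 2: the sample keeps the correlation.* By (5), the sum $\sum_{I_1}W_{ii}t_i$ has mean $t_*$ and variance at most $t_*^2+2\tau t_*\le9t_*^2$. By Cantelli's inequality it is at least $t_*/2$ with probability at least $1/37$. Let $\tilde F$ be $W^{1/2}F$ with the rows outside $I_1$ set to zero. On this event,

$$\langle\tilde F,W^{1/2}EG\rangle\ge h\tau/8 .$$

Let $\tau_j=2^j\tau/16000$. Let $\Pi_0$ project onto the eigenvalues of $E$ of modulus below $\tau_0$, and let $\Pi_j$, for $1\le j\le\ell$, project onto those with modulus in $[\tau_{j-1},\tau_j)$. These projectors sum to $I$. Put $M_j=W^{1/2}E\Pi_jG$.

On $I_1$ we have $\nu_i\ge\|F_i\|^2/8$. By Lemma 1(a),(d), except with probability $0.004$,

$$\|\tilde F\|_2^2\le\ell,\quad\|\tilde F\|_F^2\le1000h,\quad\sum_j\frac{\|M_j\|_F^2}{\tau_j^2}\le1000h,\quad\|EW^{1/2}\Gamma\|_F^2\le1000k\ell. \tag{6}$$

Then $\langle\tilde F,M_0\rangle\le h\tau/16$. By von Neumann's trace inequality, some $j\ge1$ therefore has

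$$\sum_{p\le k}\sigma_p(\tilde F)\sigma_p(M_j)\ge\langle\tilde F,M_j\rangle\ge\frac{\sqrt{h\gamma}}{16\ell}.$$

Let $p_0=c\gamma/(\ell^3\tau_j^2)$ with $c$ small. By (6), the terms with $p\le p_0$ sum to at most $\tau_j\sqrt{1000\ell p_0h}$, which is at most half of the right side. Cauchy–Schwarz then gives $\sum_{p>p_0}\sigma_p(M_j)^2\ge c\gamma/\ell^2$. Since $\sum_{p\le k}1/p\le\ell$, there is a $p$ with

$$p_0<p\le k,\qquad p\,\sigma_p(M_j)^2\ge c\gamma/\ell^3 .$$

*Step 3: Gaussian compression.* The indices $j,p$ depend only on $W$, and $\sigma_p(\Pi_jEW^{1/2})\ge\sigma_p(M_j)$. By [17], with probability $0.999$ there is a $p$-dimensional space of vectors $z$ with

$$\|\Pi_jEW^{1/2}\Gamma z\|^2\ge\tfrac14k\ell\,\sigma_p(M_j)^2\|z\|^2 .$$

By (6), $\|EW^{1/2}\Gamma z\|^2\le2000k\ell\|z\|^2/p$ on a space of codimension at most $p/2$. Let $\mathcal S$ be the image of the intersection of these two spaces under $EW^{1/2}\Gamma$. It has dimension $d\ge p/2$, and $\|\Pi_jy\|^2\ge(c\gamma/\ell^3)\|y\|^2$ on it. Also $d\tau_{j-1}^2\ge p_0\tau_j^2/8\ge c\gamma/\ell^3$.

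The total probability is at least $1/37-0.006>1/50$. □

**Theorem 1.** *For $0<\epsilon\le1$, the basis $X$ returned by Algorithm 1 has $O(k\ell^{11})$ columns. With probability $0.98$, its projector satisfies $\|A-PAP\|_F^2\le(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Each round records at most $4k\ell$ vectors, which gives the dimension. Assume the event of Lemma 2. If $\mathrm{OPT}=0$ we are done. Otherwise, since the algorithm is scale invariant, rescale $A$ so that the bound of Lemma 2 equals $1/2$. Then $\mathrm{OPT}$ is an absolute constant, so $\mathrm{OPT}\ge1/\ell$.

The quantity $\Delta$ never increases, because $X$ only grows. Consider a round with $\Delta>\epsilon\,\mathrm{OPT}\ge\epsilon/\ell$. We show that, with probability at least $1/100$, it multiplies $\Delta$ by at most $1-\ell^{-8}$.

Let $P'$ be the projector after the round and $\Delta'$ the new excess. Since $B=PBP=P'BP'$,

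$$\|E\|_F^2=\mathrm{OPT}+\Delta+\|PEP\|_F^2=\mathrm{OPT}+\Delta'+\|P'EP'\|_F^2. \tag{7}$$

Here $PEP=\mathrm{sym}(P(I-D)(A-B_0)P)$. By Lemma 1(b), the following hold except with probability $0.002$:

- $\|PEP\|_F^2\le1000/s$, and hence $\|E\|_F\le1$;
- every step of both calls to Iterate has $\|K_t-EY_t\|_F\le\xi:=\sqrt{2000\ell/s}$.

The vectors recorded at step $t$ then give $\|P'EP'\|_F\ge\sqrt{g(Y_t)}-2\xi$. As $\xi^2\le2000\Delta/\ell^8$, it suffices by (7) to find, in either call, a step with

$$g(Y_t)\ge\Delta/\ell^7. \tag{8}$$

By Lemmas 4 and 5, (8) holds with probability at least $0.019$ if some pair $F,G$ meets the hypotheses of Lemma 5 with $\gamma\ge\Delta/\ell$.

Let $\kappa=10^{-6}$. If $g\ge\kappa\Delta$, then (8) holds for $Y_0=X$. So assume $g<\kappa\Delta$.

*Case 1: $f:=\|\Lambda\Phi\|_F^2\ge\Delta/4$.* By (4), $EU\Phi=P_\perp U\Lambda\Phi+PEU\Phi$, so $\|EU\Phi\|_F\le2\sqrt f$. Moreover, $I-H\succeq I/2$ on the support of $\Phi$, so (3) and (4) give

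$$\|U^TEU\Phi\|_F\ge\|\Lambda(I-H)\Phi\|_F-3\sqrt g\ge\sqrt f/4 .$$

Hence some $h\le k$ has $h\,\sigma_h(U^TEU\Phi)^2\ge\gamma:=4f/\ell\ge\Delta/\ell$. Let $F$ be $U$ times the top $h$ left singular vectors of $U^TEU\Phi$, and let $G$ be $U\Phi$ times the top $h$ right ones. Then

$$\langle F,EG\rangle\ge\sqrt{h\gamma},\qquad\|F_i\|^2,\|G_i\|^2\le a_i,\qquad\|EG\|_F^2\le\ell\gamma .$$

Lemma 5 applies, through (i) if $\chi=1$ and through (ii) if $\chi=0$.

*Case 2: $f<\Delta/4$.* Lemma 3 gives $\langle EPU\Psi/2,\ P_\perp U\Lambda\rangle\ge\Delta/6$.

If a column $u$ of $U$ has eigenvalue $|\lambda|>2$, then $\lambda P_\perp u=P_\perp EP_\perp u+P_\perp EPu$ implies $\|\lambda P_\perp u\|\le2\|EPu\|$. By (3), these columns contribute at most $2g$ to the inner product. Delete them from $PU\Psi/2$, $P_\perp U\Lambda$ and $U$, and call the results $F$, $G$ and $U'$. Then

$$\langle F,EG\rangle\ge\Delta/8,\quad G=P_\perp EU',\quad\|G\|_F\le1,\quad\|F_i\|^2\le b_i,\quad\|G_j\|^2\le8(a_j+b_j).$$

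Let $t_i=\langle F_i,(EG)_i\rangle$, and let $p_i=\min\{1,sb_i\}$ be the probabilities of $D_0$ in Iterate$(X)$. Set $y_i=\min\{1,|t_i|/(\Delta p_i)\}$ if $0<p_i<1$, and $y_i=0$ otherwise. Let $\theta=\sum y_i|t_i|$. This measures how much of the coupling sits on rows that $D_0$ is likely to miss.

*Case 2a: $\theta\le\kappa\Delta$.* Bound the rows with $y_i=1$ by their first moment and the others by their variance. This gives

$$\mathbb E\Big|\sum_i((D_0)_{ii}-1)t_i\Big|\le2\theta+\sqrt{\Delta\theta}\le3\sqrt\kappa\,\Delta .$$

So with probability $0.95$, the matrix $K=ED_0F$ has $\langle K,G\rangle\ge\Delta/16$. Also $\|K\|_F\le\sqrt g+\xi\le2\sqrt{\kappa\Delta}$. The range of $K$ lies in that of $Y_1$ and has dimension at most $k$. Using (3),

$$\|K\|_F\sqrt{g(Y_1)}\ge\langle K,EU'\rangle=\langle K,G\rangle+\langle K,PEU'\rangle\ge\Delta/20 .$$

Thus $g(Y_1)\ge\Delta$, which gives (8).

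*Case 2b: $\theta>\kappa\Delta$.* Define $F'$ by $F'_i=(\kappa\sqrt\Delta/\theta)\,\mathrm{sign}(t_i)\,y_iF_i$. Then $\langle F',EG\rangle=\kappa\sqrt\Delta$. Since $y_i^2b_i\le y_i|t_i|/(s\Delta)$,

$$\|F'\|_F^2\le\frac{\kappa^2}{s\theta}\le1,\qquad\langle F'_i,G_j\rangle^2\le\frac{8b_i(a_j+b_j)}{\Delta}.$$

So Lemma 5(i) applies to $F',G$ with $h=1$ and $\gamma=\Delta/\ell$.

In every case the round succeeds with probability at least $1/100$, whatever happened earlier. Since $\ell^9$ successes would give $\Delta\le e^{-\ell}<\epsilon\,\mathrm{OPT}$, the $\ell^{10}$ rounds reach the target with probability $0.99$. □

### C. Relative Error Bound for the CUR Decomposition

**Theorem 2.** *Let $0<\epsilon\le1$. Given $k$, $\mu$, and entry access to $A\in\mathbb R^{m\times n}$ with $\mu(A)\le\mu$, one can compute from $\tilde O(Q(m+n))$ entries a matrix $CZR$ that satisfies (1) with probability $0.9$. Here $C$ and $R$ consist of $\tilde O(k/\epsilon)$ columns and rows of $A$, and $\mathrm{rank}(Z)=\tilde O(k)$.*

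*Proof.* Run Algorithm 1 with rank $2k$ and accuracy $\epsilon/2$ on

$$\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad\text{for which}\qquad U=\frac1{\sqrt2}\begin{bmatrix}U_k&U_k\\V_k&-V_k\end{bmatrix}.$$

Take $a_i=\mu k/m$ on the first $m$ indices and $a_i=\mu k/n$ on the rest. Here $\mathrm{OPT}=2\|A-A_k\|_F^2$.

Let $X'$ be an orthonormal basis for the range of the first $m$ rows of $X$. The upper right block of the approximation in Theorem 1 has its columns in this range and carries at most half of the squared error. Hence

$$\|A-X'X'^TA\|_F^2\le(1+\epsilon/2)\|A-A_k\|_F^2 .$$

Apply Lemma 1(c) to $A$ with $\mathrm{Samp}(X',s)$. This gives an approximation $X'MR$, where $R$ consists of rows of $A$. Let $V'$ be an orthonormal basis of the row space of $MR$, so that $V'^T=M'R$ for some $M'$. Apply Lemma 1(c) to $A^T$ with $\mathrm{Samp}(V',s)$. This gives an approximation $CM''V'^T$, where $C$ consists of columns of $A$.

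Set $Z=M''M'$. Each regression multiplies the squared error by at most $1+4000/s$, so (1) holds with probability $0.97$. The next subsection bounds the expected cost and the expected sizes of $C$ and $R$. Stopping when either exceeds $100$ times its bound leaves success probability at least $0.9$. □

### D. Algorithm Complexity

Every basis used has $\tilde O(k)$ columns. So each of the $\tilde O(1)$ draws from $\mathrm{Samp}(\cdot,s)$ reads $\tilde O(k/\epsilon)$ rows or columns in expectation.

In Seed, let $\varphi(\beta)=\sum_{ij}w_{ij}$, which is continuous and nondecreasing in $\beta$. For $x\ge2q_0$, the event $\varphi(\beta)>x$ requires the first trial to accept fewer than $q_0$ pairs at a level where it expects $x$. By Chernoff's bound this has probability at most $e^{-x/8}$. The second trial therefore selects $O(q_0)=\tilde O(k/\epsilon)$ rows in expectation. So far the cost is $\tilde O(Nk/\epsilon)$.

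Since $\sum b_i=\tilde O(k)$, the remaining expected cost of Seed is

$$2\sum_{ij}\omega_{ij}+N\sum_i\pi_i=\tilde O\Big(\frac{\mu k^2}{\epsilon^2}+\chi\frac{\mu^2k^2}{\epsilon}+(1-\chi)N\mu k\Big).$$

Together with Lemma 2, the total is $\tilde O(Q(N))$.

## V. Lower Bounds on Hard Instances

**Theorem 3.** *Let $0<\epsilon\le1/80$ and $2\le\mu\le n/k$. Suppose a randomized adaptive algorithm reads at most $q$ entries. Suppose also that for every $n\times n$ matrix $A$ with $\sigma_k(A)>\sigma_{k+1}(A)$ and $\mu(A)\le\mu$, it returns $B$ satisfying (1) with probability at least $2/3$.*

*(a) If $\mu\ge256$, then whatever the rank of $B$,*
$$q=\Omega\Big(\min\Big\{n^2,\ \mu k\min\Big(n,\frac{\mu k}\epsilon\Big)+\frac{\mu k^2}{\epsilon^2}\Big\}\Big).$$

*(b) If $\mathrm{rank}(B)\le r$ with $r\ge k$, then $q=\Omega\big(nk/(\epsilon+r/n)\big)$.*

We give one input distribution for each term of (2). By averaging over its random choices, we may take the algorithm to be deterministic.

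### A. A Nearly Tied Hidden Block

Let $\mu\ge256$, and set

$$\delta=\max\{4/\sqrt\mu,\ 20\epsilon\}\le\tfrac14,\qquad \rho=1-\delta,\qquad p=\Big\lfloor\min\Big\{\frac1{10\epsilon\delta},\frac nk\Big\}\Big\rfloor .$$

Then $\zeta:=p^{-1/2}\le\delta$. Form $k$ disjoint groups of indices, each consisting of $p$ cells of size $t=\lfloor n/(kp)\rfloor$. They cover at least $n/2$ indices. Let $P$ project onto the span of the group indicators. Let $y,z$ be the normalized indicators of two independent uniformly random cells, and set

$$A=P+\rho\,yz^T .$$

*Coherence.* We have $\|Py\|=\|Pz\|=\zeta$. Hence $\sigma_k(A)\ge\sigma_k(PAP)\ge1-\zeta^2\ge1-\delta/2$, while $\sigma_{k+1}(A)\le\rho$. The top singular vectors satisfy

$$U_k\Sigma_k=PV_k+\rho\,yz^TV_k,\qquad V_k\Sigma_k=PU_k+\rho\,zy^TU_k. \tag{9}$$

Multiply these by $y^T$ and $z^T$ respectively. The number $\alpha=\max\{\|y^TU_k\|,\|z^TV_k\|\}$ then satisfies $\sigma_k\alpha\le\zeta+\rho\alpha$, so $\alpha\le2\zeta/\delta$. Taking row $i$ of (9) gives

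$$\|(U_k)_i\|^2\le\frac{(1+2/\delta)^2}{\sigma_k^2\,pt}\le\frac{14k}{\delta^2n}\le\frac{\mu k}n ,$$

and the same holds for $V_k$. So $\mu(A)\le\mu$.

*The optimal error.* Let $x$ be the normalized indicator of the group containing the cell of $y$. Let $\zeta'=\langle x,z\rangle\in\{0,\zeta\}$, and let $s_1\ge s_2$ be the top two singular values of $xx^T+\rho yz^T$. Since $P-xx^T$ has rank $k-1$, we have $\|A-A_k\|_F\le s_2$. Now

$$s_1^2+s_2^2=1+\rho^2+2\rho\zeta\zeta',\qquad s_1s_2=\rho\sqrt{(1-\zeta^2)(1-\zeta'^2)} .$$

It follows that $s_1+s_2\le1+\rho$ and $(s_1-s_2)^2\ge\delta^2+\rho\zeta^2$. Using $\zeta\le\delta$,

$$s_2\le\rho-\tfrac12\big(\sqrt{\delta^2+\rho\zeta^2}-\delta\big)\le\rho\,(1-2\epsilon_1),\qquad\epsilon_1:=\frac{\zeta^2}{10\delta}\ge\epsilon .$$

Thus (1) forces $\|A-B\|_F^2\le\rho^2(1-\epsilon_1)$. The near tie has magnified the gain available from the hidden block from order $\zeta^2$ to order $\zeta^2/\delta$.

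*Queries.* Let $P+M$ be the output of the algorithm on input $P$. The algorithm gives the same output for all but $q$ of the $(kp)^2$ pairs $(y,z)$. If this output succeeds for $(y,z)$, then $M\ne0$ and

$$2\rho\langle M,yz^T\rangle\ge\|M\|_F^2+\epsilon_1\rho^2\ge2\rho\sqrt{\epsilon_1}\,\|M\|_F .$$

The matrices $yz^T$ are orthonormal, so this holds for at most $1/\epsilon_1=10p\delta\le10\delta^3p^2<(kp)^2/3$ pairs. Therefore

$$q\ge(kp)^2/3=\Omega\big(\min\{n^2,\ \mu k^2/\epsilon^2,\ k^2/\epsilon^4\}\big). \tag{10}$$

### B. A Sparse Hidden Block

Again let $\mu\ge256$. Put $w=\max\{2,\lceil n/(\mu k)\rceil\}$ and $d=\max\{2,\lceil\epsilon w\rceil\}$. Let $J$ be the $w\times w$ circulant matrix with $d$ consecutive ones in each row and zeros elsewhere. Its bipartite graph is regular and connected. So its top singular value $d$ is simple, with constant singular vectors.

Let $A$ have $k-1$ fixed diagonal $w\times w$ blocks with all entries equal to $2$. Place $J$, multiplied by one random sign, on the remaining indices, using independent uniformly random injections for its rows and columns. All other entries are zero. Every nonzero leverage score equals $1/w\le\mu k/n$, and

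$$(1+\epsilon)\|A-A_k\|_F^2=(1+\epsilon)(wd-d^2)<wd=\|J\|_F^2 .$$

At least $n/2$ indices are available for $J$, so the algorithm meets a nonzero entry of $J$ with probability at most $4qwd/n^2$. If it meets none, its output does not depend on the sign. By the parallelogram law, one of the two signs then has squared error at least $\|J\|_F^2$. Hence $2/3\le1/2+4qwd/n^2$. Since $d\le2+\epsilon w$,

$$q=\Omega\big(\mu k\min(n,\mu k/\epsilon)\big). \tag{11}$$

If $\mu\le\epsilon^{-2}$, the last term in (10) can be dropped. If $\mu>\epsilon^{-2}$, then $\mu k^2/\epsilon^2\le\mu^2k^2$, which (11) already covers. This proves part (a).

### C. Gaussian Noise

Form $k$ groups of size $w=\lfloor n/k\rfloor$, and let $P$ project onto the span of their indicators. On the $n'=kw>n/2$ covered indices, set

$$A=L_0+G,\qquad (L_0)_{ij}=\lambda P_{ij}+\xi_{i,\mathrm{group}(j)},$$

and set $A$ to zero elsewhere. All $G_{ij}\sim\mathcal N(0,1)$ and $\xi_{i,a}\sim\mathcal N(0,v)$ are independent. Note that $\mathrm{rank}(L_0)\le k$.

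As $\lambda\to\infty$, the top singular subspaces of $A$ tend to the range of $P$, whose coherence is below $2$. So for large $\lambda$ the input is admissible with probability $0.99$. Also, $\|G\|_F^2=O(n^2)$ and $\|G\|_2^2=O(n)$ with probability $0.99$.

Restrict $B$ to the covered indices and put $M=B-L_0$, which has rank at most $2r$. Success implies $\|G-M\|_F^2\le(1+\epsilon)\|G\|_F^2$. Hence $\|M\|_F^2\le\epsilon\|G\|_F^2+2\sqrt{2r}\,\|G\|_2\|M\|_F$, and so

$$\|M\|_F^2=O\big((\epsilon+r/n)\,n^2\big). \tag{12}$$

Given the queries and their answers, the $\xi_{i,a}$ are independent Gaussians with variances $(1/v+q_{i,a})^{-1}$. Here $q_{i,a}$ counts the entries read in row $i$ and group $a$. If $q\le n'k/(2v)$, at least half of these variances are at least $v/2$.

For each such $(i,a)$, the mean of $M$ over its $w$ entries has modulus at least $c\sqrt v$ with probability $0.99$. By Markov's inequality, with probability $0.98$ this happens for at least half of them. Then $\|M\|_F^2\ge cvn^2$.

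Choose $v$ to be a large constant times $\epsilon+r/n$. Then (12) fails, and the algorithm succeeds with probability at most $0.03$, a contradiction. Hence $q>n'k/(2v)$, which proves part (b). □

**Corollary 3.1.** *Let $0<\epsilon\le1/80$ and $2\le\mu\le n/k$, and allow the output to have the rank $\tilde O(k)$ of Theorem 2. The entry-query complexity of (1) on $n\times n$ matrices with $\mu(A)\le\mu$ is $\tilde\Theta(\min\{n^2,Q(n)\})$.*

*Proof.* For the upper bound, use Theorem 2 or read all of $A$. Theorem 3(b) gives the lower bound $\tilde\Omega(\min\{n^2,nk/\epsilon\})$. If $\mu<256$, this is already $\tilde\Omega(\min\{n^2,Q(n)\})$. Otherwise, combine it with Theorem 3(a). □

## VI. Conclusion

For square matrices with coherence bound $2\le\mu\le n/k$ and accuracy $\epsilon\le1/80$, we determined up to logarithmic factors how many entries a relative-error CUR decomposition of rank $\tilde O(k)$ must read. The three terms pay for averaging out noise, locating the dominant subspace, and locating nearly tied directions that interact with it. The lower bounds also hold for outputs of rank exactly $k$. Whether the upper bound can be attained at that rank is not settled here.
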